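# Gaining and losing steps by eliminating variables in the path-following algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Todd used containing ellipsoids to identify basic and nonbasic variables of a linear program while following its central path. We determine how much the removal of such variables can change the least number of straight steps that follow the path in their $L_2$ neighborhood. If at least 16 of the $n$ variables remain, this number changes by a factor $O(n/\ln n)$, apart from an additive $O(n\ln n)$. The factor is attained in both directions. In one example a single use of the criterion lowers the number of steps from $\Theta(n^2)$ to $\Theta(n\ln n)$. In another it raises the number from $\Theta(n\ln n)$ to $\Theta(n^2)$.

*Key words:* Linear programming, path-following algorithm, containing ellipsoids, variable elimination, straight line complexity.

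## 1. Introduction

Todd [9] and Ye [11] showed that ellipsoids containing the optimal solutions can be used to discard variables in the course of an interior algorithm. Ye and Todd [12] found such ellipsoids in the primal-dual path-following algorithm, together with a criterion that detects both basic and nonbasic variables. Removing $k$ variables makes the linear systems smaller, and it replaces $\sqrt n$ by $\sqrt{n-k}$ in a fixed step rule. It also changes the central path, whose shape governs the number of adaptive steps [6, 8].

On the other hand, much is now known about the least number of straight segments that follow a central path. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that it can be exponential. Dadush, Ma, Natura and Végh [3] showed that, in a narrow neighborhood, a trust region algorithm attains it up to a constant factor. Allamigeon, Dadush, Loho, Natura and Végh [2] proved a general comparison between narrow and wide neighborhoods, which loses a factor $O(n^{1.5}\ln n)$. The examples closest to ours are those of Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [7], where redundant inequalities force nearly $\sqrt n$ iterations. These works do not determine the effect of removing just those variables that the criterion can detect.

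In this paper we show that the worst-case effect has order exactly $n/\ln n$, both as a gain and as a loss. More precisely, removing $k$ variables (and keeping at least 16) loses at most a factor $O(k/\ln 2k)$, whatever $n$ is. It gains at most a factor $O(k\ln(2n/k)/\ln 2k)$. These bounds carry additive terms $O(k)$ and $O(k\ln n)$, respectively. Two examples with $k=\Theta(n)$ and data of polynomial length match them. We treat linear programming only.

## 2. Eliminating variables in the path-following algorithm

Consider the pair

$$\text{LP: minimize } c^{\mathrm T}x \text{ subject to } Ax=b,\ x\ge0,$$
$$\text{LD: maximize } b^{\mathrm T}y \text{ subject to } s=c-A^{\mathrm T}y\ge0,$$

where $x,s\in\mathbb R^n$, and assume that both are strictly feasible. Products, quotients and functions of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the $L_2$ norm. All implied constants are absolute.

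Let $\mathcal A$ be the affine space of pairs $p=(x,s)$ that satisfy the equality constraints. Any two of its points satisfy $(x-\tilde x)^{\mathrm T}(s-\tilde s)=0$, that is,

$$x^{\mathrm T}\tilde s+\tilde x^{\mathrm T}s=x^{\mathrm T}s+\tilde x^{\mathrm T}\tilde s. \tag{1}$$

In particular $z=x^{\mathrm T}s/n$ is affine on $\mathcal A$. The central point $p(\mu)$ is the positive pair with $xs=\mu e$. The neighborhood of [12] is

$$\mathcal N=\{(x,s)\in\mathcal A:\ x,s>0,\ \|xs-ze\|\le z/5\}.$$

For $\mu>\nu>0$, let $N(\mu,\nu)$ be the least number of segments of a polygonal path in $\mathcal N$ from a point with $z=\mu$ to a point with $z=\nu$.

With a point $(x^0,s^0)\in\mathcal N$, Ye and Todd associate the ellipsoids

$$E=\{\|x^0s\|^2+\|s^0x\|^2\le(nz^0)^2\}\ \subset\ \hat E=\{\|Ds\|^2+\|D^{-1}x\|^2\le\tfrac54n^2z^0\},$$

where $D=\operatorname{diag}\sqrt{x^0/s^0}$. Both contain all optimal pairs. Let $P=(p_{ij})$ be the projection onto the row space of $AD$, and put $\bar e=\sqrt{x^0s^0}$ and $\varepsilon=(\frac54n^2-n)z^0$. The criterion *flags* $j$ as nonbasic or as basic if, respectively,

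$$(\bar e-P\bar e)_j>\sqrt{\varepsilon p_{jj}}\qquad\text{or}\qquad(P\bar e)_j>\sqrt{\varepsilon(1-p_{jj})}. \tag{2}$$

By Theorem 3 of [12] and its proof, these conditions say that $s_j>0$, respectively $x_j>0$, throughout $\hat E\cap\mathcal A$.

To *remove* a nonbasic variable we impose $x_j=0$ and drop the constraint $s_j\ge0$. For a basic variable the roles of $x_j$ and $s_j$ are reversed. Exchanging the names $x_j$ and $s_j$ preserves (1), so we may write as if every removed variable were nonbasic. A *round* evaluates (2) at a point in the neighborhood of the current problem and removes some flagged variables.

A round does not change the optimal set. Indeed, the new optimal set is convex, and the old one is the part of it where the dropped constraints hold. They hold strictly there, so this part is nonempty, open and closed.

The new optimal set is therefore bounded. Hence the remaining coordinates determine the removed ones, and they form a strictly feasible pair of the form LP, LD. We use primes for a reduced problem, and regard its points as points of $\mathcal A$.

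**Theorem 1.** *Let LP′ arise from LP by one or more rounds, carried out at points with $z\ge\mu$, which remove $k\ge1$ variables in all and leave at least 16. Then for $0<\nu<\mu$ the numbers $N=N(\mu,\nu)$ and $N'=N'(\mu,\nu)$ satisfy*

$$N'=O\Big(\frac{k}{\ln 2k}\,N+k\Big),\qquad N=O\Big(\frac{k\ln(2n/k)}{\ln 2k}\,N'+k\ln n\Big).$$

Both coefficients are $O(n/\ln n)$, as one sees by treating $k\le\sqrt n$ and $k>\sqrt n$ separately.

The proof uses a potential function for the pair of central paths. Along long straight parts of one path, the bends of the other are paid for by a decrease in the potential. The potential can be restored, but restoring an amount $k$ takes about $\ln k$ steps.

## 3. Sections of the containing ellipsoids

We use the time $t=-\ln\mu$ along the central path, and dots for time derivatives. Put

$$v=-\dot s/s,\qquad\psi(v)=v(e-v),\qquad\kappa=(1+4\|\psi(v)\|)^{1/2}.$$

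Then $-\dot x/x=e-v$ and $v=Pe$. The quantity $\kappa$ is a variant of the curvature of Sonnevend, Stoer and Zhao [8].

The two halves of any direction in $\mathcal A$ are orthogonal. We apply this to $\dot p$, and to $\ddot p+\dot p$, whose halves relative to $p$ are $-\psi(v)\pm\dot v$. This gives

$$e^{\mathrm T}\psi(v)=0,\qquad\|\dot v\|=\|\psi(v)\|\le\kappa^2/4. \tag{3}$$

Since $(1-2v_i)^2=1-4\psi(v_i)$, we also have

$$|1-2v_i|,\ |v_i|,\ |1-v_i|\le\kappa,\qquad|\dot\kappa|\le\kappa^2/2\ \text{ almost everywhere}. \tag{4}$$

Every optimal pair lies in one of the $2^n$ complementary coordinate subspaces. Up to a constant, the logarithmic volumes of the corresponding sections of $E$ at a central point are

$$\Phi_w=\sum_{w_i=0}\ln s_i+\sum_{w_i=1}\ln x_i,\qquad w\in\{0,1\}^n.$$

The first part of (3) gives $\dot\Phi_w=-\|v-w\|^2$, so none of these sections ever grows in volume.

For an interval $I=[t_0,t_1]$ of length $\ell$, put $\lambda=\exp(-\ell)$ and

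$$r_i=\max\Big\{\frac{x_i(t_1)}{x_i(t_0)},\frac{s_i(t_1)}{s_i(t_0)}\Big\}\ge\sqrt\lambda .$$

The least decrease of any $\Phi_w$ on $I$ is

$$\Gamma(I)=-\sum_i\ln r_i=\min_w\int_I\|v-w\|^2\,dt. \tag{5}$$

Thus $\Gamma$ is nonnegative and superadditive, and $\Gamma(I)\le n\ell/2$. It measures how far the path is from being *polarized* in the sense of [2], an idea that goes back to Vavasis and Ye [10].

Let

$$g_i=r_i+\lambda/r_i-1-\lambda=(r_i-1)(1-\lambda/r_i),\qquad\omega(a)=a-1-\ln a.$$

By (1), $\sum_ig_i=0$. This can be rewritten as

$$(1-\lambda)\Gamma(I)=\sum_i\big[\omega(r_i)+\lambda\,\omega(1/r_i)\big]. \tag{6}$$

Since $\omega(1+a)/a^2$ is decreasing, every positive vector $r$ satisfies

$$\sum_i\omega(r_i)\ge\omega(1+\|r-e\|). \tag{7}$$

A *chord* will mean a segment that joins two central points and lies in $\mathcal N$. Lemma 1 bounds the number of chords needed to cross an interval. Its second part is essentially known [8, 5].

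**Lemma 1.** *The interval $I$ can be crossed by* (a) *at most $1+57\min\{\ell,1\}\Gamma(I)$ chords, and by* (b) *$O(1+\int_I\kappa\,dt)$ chords.*

**Proof.** At the fraction $\tau$ of the segment between the central points at $t_0$ and $t_1$, we have $xs-ze=\tau(1-\tau)\mu g$ and $z\ge(1-\tau)\mu$, where $\mu=\exp(-t_0)$. So the segment is a chord if $\|g\|\le1/5$.

(a) We have $\|g\|\le\|r-e\|$ and $\omega(6/5)>1/57$. By (6) and (7), one chord suffices when $(1-\lambda)\Gamma\le1/57$. Cut $I$ greedily into pieces with $\Gamma=1/(57\min\{\ell,1\})$ and a remainder. Superadditivity bounds their number.

(b) Let $\kappa_0=\kappa(t_0)$, and suppose $\ell\le\gamma/\kappa_0$ for a small constant $\gamma$. By (4), $\kappa_0/2\le\kappa\le2\kappa_0$ on $I$. If $\bar v$ is the mean of $v$ on $I$, then

$$|g_i|=|1-\exp(-\ell\bar v_i)|\,|1-\exp(-\ell(1-\bar v_i))|=O(\ell^2|\psi(\bar v_i)|).$$

By (3) and (4), $\|\psi(\bar v)\|\le\kappa_0^2/4+2\ell\kappa_0^3$. Hence $\|g\|=O(\gamma^2)\le1/5$. Each full step of this kind contributes at least $\gamma/2$ to the integral of $\kappa$. □

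The next lemma goes in the opposite direction. A segment *spans* $I$ if $-\ln z$ ranges over $I$ on it.

**Lemma 2.** (a) *If $\tilde p\in\mathcal N$ has $z=\mu$, then $\|\tilde p/p(\mu)-e\|\le1/4$.*

(b) *If a segment in $\mathcal N$ spans $I$, then $\kappa=O(1/\delta)$ on $I$, where $\delta=\min\{\ell,1\}$.*

(c) *If in addition $\ell\ge1$, and $w$ attains the minimum in (5), then $\|\ln r\|$, $\Gamma(I)$ and $\max_I\|v-w\|$ are $O(1)$.*

**Proof.** (a) By (1), the $2n$ entries of $\tilde p/p(\mu)$ have mean one. The sum of their $\omega$-values is therefore

$$-\sum_i\ln(\tilde x_i\tilde s_i/\mu)=\sum_i\omega(\tilde x_i\tilde s_i/\mu)\le\frac{(1/5)^2}{2(4/5)}<\omega(5/4).$$

Now apply (7).

(b) Let the endpoints be $(x^0,s^0)$ and $(x^1,s^1)$, and put $m=(x^0s^1+x^1s^0)/(z^0+z^1)$. The neighborhood condition at the endpoints and the midpoint gives $\|m-e\|\le3/5$. By (a), replacing the endpoints by central points changes $\ln m$ by $O(1)$ in norm. This replacement turns $m$ into $e+g/(1+\lambda)$. Hence

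$$\|g\|=O(1),\qquad\min_ir_i=\Omega(1). \tag{8}$$

The same holds on every subinterval.

Given $t\in I$, choose $t'\in I$ with $|t-t'|=\delta/2$, and let $\tau=1-\exp(t-t')$. Define $a$ and $\tilde a$ by

$$s(t')/s(t)=e-\tau a,\qquad x(t')/x(t)=e-\tau\tilde a.$$

By (8), $\|a\tilde a\|=O(\delta^{-2})$. Multiplying the two equations gives $a+\tilde a-e=\tau a\tilde a$, which has norm $O(1/\delta)$. It follows that every entry of $a$ and $\tilde a$ is $O(1/\delta)$.

The vectors $a-v$ and $\tilde a-(e-v)$ are the scaled halves of a direction in $\mathcal A$, so they are orthogonal. Their sum is $a+\tilde a-e$, so each has norm $O(1/\delta)$. Consequently $\|v(e-v)\|=O(\delta^{-2})$.

(c) Here $1-\lambda/r_i\ge1-\sqrt\lambda=\Omega(1)$. So (8) gives $\|r-e\|=O(1)$ and $\|\ln r\|=O(1)$, and (6) gives $\Gamma(I)=O(1)$. By (5), every unit subinterval contains a point with $\|v-w\|=O(1)$. Finally, $\|\dot v\|=O(1)$ by (b) and (3). □

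## 4. Comparing the two central paths

We assume the hypotheses of Theorem 1 and consider only times $t\ge-\ln\mu$. Let $J$ be the set of removed indices and $R$ the set of the $n'$ remaining ones. Applying (1) to the two central points at the same time gives

$$\sum_{i\in R}\Big(\frac{s_i'}{s_i}+\frac{s_i}{s_i'}-2\Big)+\sum_{j\in J}\frac{s_j'}{s_j}=k. \tag{9}$$

Put $G=\sum_{j\in J}\ln s_j$, evaluated on the original path. The following lemma contains all that we need from the criterion.

**Lemma 3.** (a) *For $j\in J$ we have $s_j'>0$ and $|\dot s_j'|\le10\kappa's_j'$.*

(b) *Over any interval, $G$ rises by at most $k\ln(2n/k)$ and falls by at most $O(k\ln n)$.*

**Proof.** (a) Let $\mathcal U$ be the set of pairs in $\mathcal A$ with $x_J=0$ whose $R$-coordinates lie between $0.9$ and $1.1$ times those of $p'(\nu)$, for some $\nu\le\mu$. This set is connected. By (1), such a pair has $x^{\mathrm T}s\le1.2n'\nu$.

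Suppose that the pair also has $s_J\ge0$. Consider any round, carried out at $(x^0,s^0)$ in a problem with $n_0$ variables. Our pair is feasible for that problem. The vector $m=x^0s+s^0x$ is nonnegative and has sum $n_0z^0+x^{\mathrm T}s$. For $i\in R$,

$$m_i\ge2\cdot0.9\sqrt{0.8z^0\nu}\ge1.6\nu.$$

Subtract $1.6\nu$ from these entries, and bound the norm of what is left by its sum. Since $n'\ge16$, we get

$$\|m\|\le1.6\nu\sqrt{n'}+n_0z^0+1.2n'\nu-1.6n'\nu\le n_0z^0.$$

So the pair lies in the ellipsoid $E$ of every round, and therefore $s_J>0$.

Thus the part of $\mathcal U$ with $s_J\ge0$ is open and closed. It is nonempty, because $p'(\nu)$ approaches the optimal set as $\nu\to0$. Hence $s_J>0$ on $\mathcal U$. By (4), $\mathcal U$ contains $p'\pm\dot p'/(10\kappa')$, which proves (a).

(b) By (1), $\sum_js_j(t_1)/s_j(t_0)\le2n$ for $t_0<t_1$. The first bound follows from the arithmetic-geometric mean inequality.

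For the second bound, consider the round that removes $j$. Since $x^0s^0-z^0e$ has sum zero,

$$x_i^0s_i^0\ge\Big(1-\tfrac15\sqrt{1-1/n_0}\Big)z^0\ge\tfrac45\Big(1+\frac1{8n_0}\Big)z^0.$$

Hence $(1+2\tau)E\subset\hat E$ for $\tau=1/(36n_0)$. If $p,\tilde p\in E$ satisfy the equations of this problem, then $s_j>0$ at $p+\tau(p-\tilde p)$. So $\tilde s_j\le37n_0s_j$.

By the calculation in (a), the central path of this problem lies in $E$ at the times considered. Along it, $s_j$ therefore varies by a factor at most $37n$. Apply (9) and (a) to this intermediate problem, in which $j$ is still present. They show that its $s_j$ is within a factor $k+2$ of the original one. □

We prove both bounds of Theorem 1 together. Call one of LP, LP′ the *source* and the other the *target*, and mark them by superscripts $\mathrm S$ and $\mathrm G$ (for "goal"). For the rest of this section, $v$ and $\kappa$ belong to the source. Define

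$$d_i=\ln(s_i^{\mathrm G}/s_i^{\mathrm S})\quad(i\in R),\qquad Z=\sum_{i\in R}(1-2v_i)d_i.$$

By (9) and Lemma 3(a),

$$\|d\|^2\le2\sum_{R}(\cosh d_i-1)\le k,\qquad\sum_Js_j'/s_j\le k. \tag{10}$$

Our potential function is $\Psi=Z$ if the target is LP′, and $\Psi=Z+G$ if the target is LP. Let $\Delta=v^{\mathrm G}-v$ on the indices of the target, where $v_J=0$ if the source is LP′.

**Lemma 4.** *We have*

$$|Z|\le11k\kappa,\qquad\kappa^{\mathrm G}\le\kappa+2\|\Delta\|,\qquad\dot\Psi+\|\Delta\|^2\le\sqrt k\,\kappa^2.$$

**Proof.** Both $p^{\mathrm G}-p^{\mathrm S}$ and $\dot p^{\mathrm S}$ are directions in $\mathcal A$. Hence

$$(x^{\mathrm G}-x^{\mathrm S})^{\mathrm T}\dot s^{\mathrm S}+(s^{\mathrm G}-s^{\mathrm S})^{\mathrm T}\dot x^{\mathrm S}=0.$$

After division by $-\exp(-t)$ this reads

$$\sum_R\big[\cosh d_i-1+(1-2v_i)\sinh d_i\big]+Y=0.$$

Here $Y=-\sum_J\dot s_j'/s_j$ if the source is LP′, and $Y=\sum_J[(1-v_j)s_j'/s_j-1]$ otherwise. In both cases $|Y|\le10k\kappa$, by (4), (10) and Lemma 3(a). Since $|\sinh a-a|\le\cosh a-1$, the first bound follows.

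The second bound follows from (4) and the expansion

$$\psi(v^{\mathrm G})=\psi(v)+(e-2v)\Delta-\Delta^2.$$

Since $\dot d=-\Delta_R$, the same expansion gives

$$\dot Z=-\|\Delta_R\|^2+\sum_R\big[\psi(v_i)-\psi(v_i^{\mathrm G})\big]-2\dot v_R^{\mathrm T}d.$$

The last term is at most $\sqrt k\kappa^2/2$. We evaluate the sum by (3). If the target is LP, it equals $\sum_J\psi(v_j^{\mathrm G})=-\dot G-\|\Delta_J\|^2$. Otherwise it equals $-\sum_J\psi(v_j)\le\sqrt k\kappa^2/4$. □

**Proof of Theorem 1.** Put $W=V=k$ if the target is LP′. Otherwise put $W=k\ln(2n/k)$ and $V=k\ln n$. Let the source have a polygonal path with $M$ segments. We show that the target can be crossed by $O(MW/\ln2k+V)$ chords.

Partition the time range into at most $M$ intervals, each spanned by a segment in the neighborhood of the source. Call an interval *short* if $\ell<1$, and *long* otherwise.

*Short intervals.* Here $\kappa=O(1/\ell)$ by Lemma 2. Lemmas 3 and 4 give $\int_I\|\Delta\|^2=O(k/\ell+V)$. By the Cauchy–Schwarz inequality, $\int_I\kappa^{\mathrm G}=O(\sqrt V)$. So Lemma 1(b) crosses $I$ with $O(\sqrt V)$ chords. This is $O(W/\ln2k)$, because $\ln n=O(\ln 2k\cdot\ln(2n/k))$.

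*Long intervals.* Take $w$ from Lemma 2(c). Extend it by zeros if the target is LP, and restrict it to $R$ otherwise. The terms of $\Phi_w^{\mathrm G}-\Phi_w^{\mathrm S}$ with $i\in R$ sum to

$$\sum_R(1-2w_i)d_i=Z+O(\sqrt k).$$

If the target is LP, the terms with $j\in J$ sum to $G$. Otherwise their sum changes over $I$ by at most $\sum_J|\ln r_j^{\mathrm S}|=O(\sqrt k)$. Since $\Phi_w^{\mathrm S}$ falls by $O(1)$, we obtain

$$\Gamma^{\mathrm G}(I)\le\Psi(t_0)-\Psi(t_1)+O(\sqrt k). \tag{11}$$

*Between long intervals.* Suppose that two successive long intervals are separated by $m\ge1$ short ones. At both ends of this gap $\kappa=O(1)$, so $\Psi$ rises across it by $O(W)$.

There is also a second bound. Over the gap $\int\kappa=O(m)$, so (4) gives $\kappa\le\exp O(m)$ there. By Lemma 4, $\Psi$ rises by at most $\sqrt k\exp O(m)$. This is $O(k^{3/4})$ when $m$ is below a small constant multiple of $\ln2k$. Using the first bound for larger $m$, we see that the rise is always $O(mW/\ln2k)$.

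From the start of the first long interval to the end of the last, $\Psi$ falls by $O(V)$. Summing (11) over the long intervals therefore gives $\sum\Gamma^{\mathrm G}(I)=O(V+MW/\ln2k)$. Lemma 1(a) completes the proof. □

Since chords can be concatenated, the bounds can be added over the stages of an algorithm. Suppose that it takes $M$ steps with decreasing $z$, interrupted by $L\ge1$ rounds that preserve $z$ and leave at least 16 variables. Then the original path can be followed over the same range in $O(Mn/\ln n+Ln\ln n)$ steps.

## 5. Two examples

We describe LD by a system of inequalities and a cost to be minimized. Each inequality corresponds to a variable of LP, and its slack is $s_i$. As in [4] we repeat inequalities, and as in [1] we use widely separated scales.

Let $h$ be a large integer, and put

$$\beta=10^{-4},\qquad\rho=\beta^{3h+3},\qquad F=40h/\beta,\qquad H=32F.$$

The unknowns are $\zeta$, $\xi_0$ and $u_1,\dots,u_h$, together with $\xi_j^+,\xi_j^-$ for odd $j$ and $\xi_j$ for even $j$, where $1\le j\le2h$. With $j$ in this range, write $f^\pm=\sum_{j\text{ odd}}\xi_j^\pm$ and $f^0=\sum_{j\text{ even}}\xi_j$.

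Problem B minimizes $2H\xi_0+Q$, where

$$Q=h\sum_{j\text{ odd}}\rho^j(\xi_j^++\xi_j^-)+2h\sum_{j\text{ even}}\rho^j\xi_j.$$

Its *outer* constraints are

$$\sigma_\pm:=1-\xi_0\pm\zeta\ge0,\qquad\xi_0\ge0\quad(2H+2\text{ copies}).$$

Its $10h$ *inner* constraints are

$$0\le\xi_j^\pm\le(1\pm\zeta)\rho^j,\qquad0\le\xi_j\le\rho^j,$$
$$-f^-\le u_l\le f^+,\qquad-\beta^{3l}f^0\le u_l\le\beta^{3l}f^0.$$

The feasible set is a polytope with nonempty interior. On it $|\zeta|\le1$, and the cost lies in $[0,3H]$.

For an integer $\theta\ge1$, let $\mathrm B_\theta$ be B with $\theta F$ copies of the redundant inequality $\theta+\zeta\ge0$.

- *Example I* is $\mathrm B_{400}$.
- *Example II* is $\mathrm B_1$ with $400F$ copies of $400-\zeta\ge0$.

Along the path of B, the sums $f^\pm$ and $f^0$ take turns to decrease. The two ranges allowed for each $u_l$ therefore pass each other about $2h$ times. By symmetry $u_l$ stays at zero, and these passages cause no bends. Pushing $\zeta$ away from zero breaks the symmetry and produces $\Omega(h^2)$ bends. The variable $\xi_0$ pins $\zeta$ at the start, which lets the criterion flag the inequalities that push.

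**Theorem 2.** *Let $h$ be sufficiently large. Both examples have $n=\Theta(h)$. At the central point with $\mu_0=6H$, the criterion (2) flags exactly the $400F$ variables of the inequalities $400\pm\zeta\ge0$. If these are removed, then for $0<\nu\le\rho^{4h}$,*

$$N(\mu_0,\nu)=\Theta(n^2),\quad N'(\mu_0,\nu)=\Theta(n\ln n)\quad\text{in Example I},$$
$$N(\mu_0,\nu)=\Theta(n\ln n),\quad N'(\mu_0,\nu)=\Theta(n^2)\quad\text{in Example II}.$$

We first show that the symmetric path is easy to follow.

**Lemma 5.** *Any bounded time interval of the central path of* B *can be crossed by $O(h\ln h)$ chords.*

**Proof.** The central point minimizes $\text{cost}/\mu-\sum\ln s_i$. By symmetry it has $\zeta=0$, $u=0$ and $\xi^+=\xi^-$. Up to constants, the function then splits into multiples of three independent functions

$$\sum_{i\in S}\big[q\rho^i\xi_i/\mu-\ln\xi_i-\ln(\rho^i-\xi_i)\big]-q\ln f,\qquad f=\sum_{i\in S}\xi_i.$$

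Here $(S,q)$ is $(\{0\},H)$, $(\{1,3,\dots,2h-1\},h)$ or $(\{2,4,\dots,2h\},2h)$. In each case $q=\Theta(h)$.

Let $\phi(\eta)\in(0,1)$ solve $1/\phi-1/(1-\phi)=\eta$. This function is decreasing, and

$$\phi(-\eta)=1-\phi(\eta),\qquad\phi(\eta)\ge\frac1{2+|\eta|},\qquad\phi(\eta)\le\frac1\eta\ \text{ for }\eta>0.$$

The optimality conditions are

$$\xi_i=\rho^i\phi(\eta_i),\qquad\eta_i=q\rho^i\Big(\frac{\rho^i}\mu-\frac1f\Big),\qquad f=\sum_{i\in S}\xi_i. \tag{12}$$

If the first two equations are used to define $\xi_i$ from a trial value of $f$, then $\sum\xi_i$ decreases in $f$.

Call the times at which $\mu=\rho^{2j}$, $0\le j\le2h$, *breaks*. Let $C_0$ be a large constant and $C_0/\sqrt h\le\delta\le1$. We claim that

$$\Gamma(I)=O(1/\delta+\ln h)\quad\text{if $I$ has distance at least $\delta$ from every break}. \tag{13}$$

For each $S$, such an interval lies in one of the following phases, for some $j\in S$:

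- The *flat* phase is $\rho^{2j}\le\mu\le\rho^{2j-2}$, with no upper limit if $j=\min S$. Here we put $\hat f=\rho^j$.
- The *linear* phase is $\rho^{2j+2}\le\mu\le\rho^{2j}$, with no lower limit if $j=\max S$. Here we put $\hat f=\mu\rho^{-j}$.

For trial values with $|\ln(f/\hat f)|\le\delta/2$, substitution in (12) gives

$$\begin{aligned}|\eta_i|&=O(q\rho^{i-j-2})&&(i\ge j+2),\\ \eta_i&=(1-\vartheta_i)\,q\rho^{2i}/\mu,\quad0\le\vartheta_i\le\exp(-\delta/2)\rho^{j-2-i}&&(i\le j-2).\end{aligned} \tag{14}$$

In the second case $\rho^{2i}/\mu\ge\rho^{-2}$. It follows that the indices other than $j$ and $j+2$ contribute $O(\hat f/(q\delta))$ to $\sum\xi_i$.

In the flat phase, $-2q\le\eta_j\le-\Omega(q\delta)$ and $\xi_{j+2}\le\rho^2\hat f$. So $\sum\xi_i=\hat f(1+O(1/(q\delta)))$ for all these trial values. Since $q\delta^2\ge C_0^2$, the root of (12) lies among them.

In the linear phase write $1/f=(1-\tau)/\hat f$, so that $\eta_j=q\tau\rho^j/\hat f$. For $\tau=4/(q\delta)$,

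$$\sum\xi_i\le\hat f\big(\delta/4+\exp(-\delta)+O(1/(q\delta))\big)<\hat f<f.$$

For $\tau=-4/(q\delta)$ we have $\xi_j\ge(1-\delta/4)\rho^j>\hat f>f$. So the root has $|\tau|<4/(q\delta)$.

We now compare every slack with a function that is constant or proportional to $\mu$ on $I$. If the logarithmic error is at most $a$, the slack contributes at most $2a$ to $\Gamma(I)$.

- The $O(h)$ slacks proportional to $f$ have error $O(1/(q\delta))$ each, as just shown.
- For $|i-j|\ge4$, the slacks $\xi_i$ and $\rho^i-\xi_i$ have error $O(q\rho^2)$ by (14).
- For $i=j\pm2$, and for $i=j$ in the flat phase, the bounds on $\eta_i$ give error $O(\ln h)$.
- For $i=j$ in the linear phase, $\delta\hat f/6\le\xi_j\le2\hat f$ and $\rho^j-\xi_j\ge\rho^j-f=\Omega(\delta\rho^j)$. The error is again $O(\ln h)$.

Summing these errors proves (13).

Cut the time axis at distances $1,\frac12,\frac14,\dots$ on both sides of each break, down to the last distance that is at least $C_0/\sqrt h$. Apply Lemma 1(a) to each piece. A piece between distances $\delta$ and $2\delta$ needs $O(1+\delta\ln h)$ chords. A piece at distance one from the breaks needs $O(\ln h)$. A piece containing a break needs $O(1)$, since $\ell\,\Gamma\le n\ell^2/2=O(1)$. The total is $O(\ln h)$ for each of the $2h+1$ breaks. □

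The next lemma shows what happens when the symmetry is broken.

**Lemma 6.** *For $\mathrm B_\theta$ and $\nu\le\rho^{4h}$, we have $N(\mu_0,\nu)\ge h(h-1)/2$.*

**Proof.** Put $\pi^\pm=\sum_{j\text{ odd}}\rho^j/((1\pm\zeta)\rho^j-\xi_j^\pm)$. Stationarity in $\xi_0$ and $\zeta$ gives

$$\frac1{\sigma_+}+\frac1{\sigma_-}=\frac{2H+2}{\xi_0}-\frac{2H}\mu,\qquad\frac1{\sigma_-}-\frac1{\sigma_+}=\frac{\theta F}{\theta+\zeta}+\pi^+-\pi^-. \tag{15}$$

Keep $\xi_0$ and $\zeta$ fixed, and give the other unknowns any feasible values, marked by tildes. Stationarity in those unknowns gives

$$\sum_{\text{inner}}\tilde s_i/s_i+Q/\mu=10h+\tilde Q/\mu. \tag{16}$$

Taking all these values to be zero, we obtain

$$Q\le10h\mu,\qquad(1\pm\zeta)\pi^\pm\le10h. \tag{17}$$

By (15) and (17), $\xi_0\le2\mu$ and $F/2\le(10h+1)/\sigma_-$. Hence $1-\zeta=\sigma_-+\xi_0\le\beta$ for $\mu\le\rho$.

Fix an even $j$ with $2\le j\le2h-2$. Write $U=\rho^{j+1}$ and $\mu=\gamma\rho^{2j+1}$, where $1\le\gamma\le\beta^2/\rho$. We bound the unknowns of index at most $j$ by (17), and the others by their upper limits. This gives

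$$f^-\le3\beta U,\qquad f^++f^-\le5U,\qquad f^0\le6\gamma U.$$

Next use (16) with $\tilde\xi_{j+1}^+=U$, $\tilde\xi_j=\gamma U$ and all other values zero. Its right side is at most $13h$. The constraints on $u$ contribute at least $hU/(f^++f^-)+2h\gamma U/f^0$ to its left side. Therefore

$$f^+\ge U/14,\qquad f^0\ge\gamma U/7.$$

Consider the slack $\sigma=f^-+u_l$ on the *window* $\beta^{1-3l}\le\gamma\le\beta^{-1-3l}$. At the lower end, $\sigma\le f^-+\beta^{3l}f^0\le9\beta U$. At the upper end, $\sigma\le5U$.

At $\gamma=\beta^{-3l}$ we have $\sigma\ge U/42$. Otherwise $u_l<U/42$, and in the stationarity condition

$$\frac1{f^-+u_l}+\frac1{\beta^{3l}f^0+u_l}=\frac1{f^+-u_l}+\frac1{\beta^{3l}f^0-u_l}$$

the left side would be greater than $42/U$ and the right side smaller.

The value $\beta^{-3l}$ is a convex combination of the two ends, with weight at most $\beta$ on the upper one. On a segment spanning the window, $\sigma$ would be affine in $\gamma$. If that segment lay in $\mathcal N$, Lemma 2(a) would give

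$$\tfrac34\cdot U/42\le\tfrac54\cdot14\beta U,$$

which is false.

There are $h(h-1)$ disjoint windows, one for each pair $(j,l)$. The range of a segment in $\mathcal N$ contains none of them, so it meets at most two. □

**Proof of Theorem 2.** Here $k=400F$ and $n-k\le3H=96F$.

In Example II, the barrier terms added to B have derivative zero at $\zeta=0$. Its central path is therefore that of B, with some additional constant slacks. These have $g_i=0$, so Lemma 5 also holds for Example II.

We now evaluate the criterion at $\mu_0$. For any other point with slacks $\tilde s$, stationarity shows that $e^{\mathrm T}(\tilde s/s-e)$ is the change in cost divided by $\mu_0$. For feasible points it is at most $1/2$ in absolute value. Points with $\|\tilde s/s-e\|\le1$ are feasible, so $\|v\|=\|Pe\|\le1/2$.

The two tests (2) become

$$1-v_i>\sqrt{\bar\varepsilon p_{ii}},\qquad v_i>\sqrt{\bar\varepsilon(1-p_{ii})},$$

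where $n^2\le\bar\varepsilon\le\frac54n^2$. The second never holds, because $v_i\le1-v_i\le\sqrt{n(1-p_{ii})}$. For the first we use

$$\sqrt{p_{ii}}=\max\frac{|\tilde s_i/s_i-1|}{\|\tilde s/s-e\|},$$

where the maximum is over all slack vectors $\tilde s\ne s$.

We claim that $\sigma_\pm\le2/H$. The first equation of (15), valid in both examples, gives $1/\sigma_++1/\sigma_-\ge2H$. In Example II the two terms are equal. In Example I, the difference $1/\sigma_--1/\sigma_+$ has the sign of $\zeta$. By (15) and (17) it then lies between $-10h$ and $F+10h\le H$. This proves the claim.

Since $\zeta=(\sigma_+-\sigma_-)/2$, each inequality $400\pm\zeta\ge0$ has

$$\sqrt{p_{ii}}\le\frac2{399H}\le\frac1{4n}.$$

It is therefore flagged.

Every other inequality is tight at some feasible point. At that point the negative entries of $\tilde s/s-e$ have total size at most $3H+4F$, and all entries sum to at most $1/2$. Hence $\|\tilde s/s-e\|\le7H$, and

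$$\sqrt{\bar\varepsilon p_{ii}}\ge\frac{400F}{7H}>\frac32\ge1-v_i.$$

So no other variable is flagged.

The round thus turns Example I into B and Example II into $\mathrm B_1$. Lemmas 5 and 6 give the bounds $O(n\ln n)$ and $\Omega(n^2)$. Theorem 1 then gives the matching bounds $\Omega(n\ln n)$ and $O(n^2)$. □

No recentering cost is hidden in these examples. The removed variables occur only in the primal equation belonging to $\zeta$, where they contribute at most $2F\mu_0$ in absolute value. This amount can be transferred to the two variables belonging to $\sigma_\pm$, by equal and opposite changes. Only two products $x_is_i$ change, each by at most $\mu_0/16$. The resulting pair already lies in the neighborhood of the reduced problem.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

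[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than simplex," *SIAM Journal on Computing* (2025); arXiv:2206.08810.

[3] D. Dadush, H. Ma, B. Natura and L.A. Végh, "Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following" (2026).

[4] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

[5] R.D.C. Monteiro and T. Tsuchiya, "A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms," *Mathematical Programming* 115 (2008) 105–149.

[6] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993) 964–981.

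[7] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes," Technical Report, Lehigh University (2014).

[8] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II," *Mathematical Programming* 52 (1991) 527–553.

[9] M.J. Todd, "Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm," *Mathematics of Operations Research* 13 (1988) 650–659.

[10] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[11] Y. Ye, "A 'build-down' scheme for linear programming," *Mathematical Programming* 46 (1990) 61–72.

[12] Y. Ye and M.J. Todd, "Containing and shrinking ellipsoids in the path-following algorithm," *Mathematical Programming* 47 (1990) 1–9.
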